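# THE EXACT LOSS OF THE S-PROCEDURE FOR SECTOR CONSTRAINTS AND FOR LUR'E–POSTNIKOV FUNCTIONS

Claude

*Autonomous unpublished manuscript*

This article answers, in quantitative form, the question attached to Example 3 in §6 of Fradkov's paper [1].

Let $F$ be a quadratic form and let $\sigma_j,\xi_j$, $j=1,\dots,m$, be linear forms on a finite dimensional real space $X$. For positive numbers $\varepsilon_1,\dots,\varepsilon_m$ we compare two statements:

$$F(x)>0\quad\text{for } x\ne0,\ \ |\xi_j(x)|\le|\sigma_j(x)|,\ \ j=1,\dots,m. \tag{0.1}$$

$$\exists\,\tau_j\ge0:\quad F(x)-\sum_{j=1}^m\tau_j\big[\varepsilon_j^2\sigma_j(x)^2-\xi_j(x)^2\big]>0\quad\forall x\neq0. \tag{0.2}$$

The constraints in (0.1) are called sector constraints. When all $\varepsilon_j=1$, the replacement of (0.1) by (0.2) is the S-procedure. Yakubovich [2] proved that it is lossless for $m=1$, and Fradkov's example shows that it is not lossless for $m=2$. We determine exactly how far the sectors must be narrowed to restore the implication. *Statement (0.1) implies (0.2) for all $X,F,\sigma_j,\xi_j$ if and only if*

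$$\arctan\varepsilon_1+\dots+\arctan\varepsilon_m\le\frac\pi4. \tag{0.3}$$

The question comes from the absolute stability of control systems with $m$ scalar nonlinearities [3, 4]. Consider the Lur'e–Postnikov functions, that is, quadratic forms plus linear combinations of integrals of the nonlinearities. Applying the S-procedure to their derivatives gives the Popov frequency condition. As a footnote in [1] explains, one wants to know whether this condition recovers everything that such functions can prove. An example with an arbitrary form $F$ does not decide this, since the derivative is a form of a special kind and the Lyapunov function may be chosen anew.

We prove that the answer is again (0.3). *For finite sectors, narrowed about their midlines by the factors $\varepsilon_j$, a Lur'e–Postnikov function for the original sectors guarantees the Popov condition for the narrowed ones, in every system, if and only if (0.3) holds.* In particular, the supremum of the ratio of the stability margins given by the two methods is exactly

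$$\cot\frac{\pi}{4m}.$$

This equals $1$ for one nonlinearity and $1+\sqrt2$ for two, and it grows like $4m/\pi$. We compare the frequency condition with this class of Lyapunov functions. Its comparison with absolute stability itself is a different problem (see, e.g., [5]).

Much of the later work on the S-procedure concerns the cases in which nothing is lost; see [6] and, for conditions (E) and (E′) of [1], see [7, 8]. Rapoport [9] and Kamenetskii [10] developed stability criteria which avoid the loss at the price of larger systems of matrix inequalities.

The closest quantitative result is the matrix cube theorem of Ben-Tal and Nemirovski [11]. For purely quadratic Lyapunov functions it allows $\varepsilon_j=2/\pi$ for every $m$. Our result shows that no bound independent of $m$ survives when the integrals are added. Gaussian rounding [12–14] gives, for (0.1) and (0.2), an upper bound of order $m$ with a large constant, and bounds of this order are known for the structured singular value [15]. We know of no earlier determination of the exact loss for any $m\ge2$, nor of its order for the Popov condition.

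In Paragraph 1 we prove a theorem on covering a quadratic cone by wedges, on which the upper bounds rest. Paragraph 2 applies it to the S-procedure and to duality, and treats arbitrary real quadratic constraints when $m\le4$. Paragraph 3 deals with the Popov condition. The examples of Paragraph 4 show that (0.3) cannot be weakened in either problem.

## §1. Covering a Quadratic Cone by Wedges

For vectors $a,b$ of the Euclidean space $\mathbf R^n$, we call the open set

$$\Omega(a,b)=\{x:(a,x)(b,x)<0\}$$

a wedge. Its angle $\alpha$ is the angle between $a$ and $b$. If one of these vectors is zero, the wedge is empty and we put $\alpha=0$. By rotation invariance, a standard Gaussian vector $g$ satisfies

$$\Pr\{g\in\Omega(a,b)\}=\alpha/\pi. \tag{1.1}$$

Let $Q$ be a quadratic form with trace $\operatorname{Sp}Q\ge0$. We shall show that wedges of total angle at most $\pi/2$ cannot cover the set $\{x\ne0:Q(x)\ge0\}$.

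Formula (1.1) alone does not suffice, because this set may have Gaussian measure less than $1/2$. For $Q=x_0^2-(x_1^2+\dots+x_n^2)/n$ its measure tends to $0.317\ldots$ as $n\to\infty$. We therefore move part of the remaining mass into the cone by a contraction. The following lemma, which is akin to Anderson's inequality [16], shows that a contraction with ratio $t$ costs a single factor $t$, whatever the dimension.

**LEMMA 1.** Let $y$ be a random vector with an even log-concave density, let $p,q$ be affine functions, and let $0<t\le1$. Then

$$t\,\Pr\{p(ty)\,q(ty)<0\}\le\Pr\{p(y)\,q(y)<0\}. \tag{1.2}$$

*Proof.* Assume first that the linear parts of $p$ and $q$ are linearly independent. Marginals of log-concave densities are log-concave [17]. We may therefore replace $y$ by its image under these two linear parts, and assume $y\in\mathbf R^2$. The set $\Omega=\{pq<0\}$ is then a union of straight lines through a point $w$, with $w$ removed.

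The density of $y$ is the integral of the indicators of its level sets, which are bounded, convex and symmetric about zero. Hence it is enough to prove, for a compact convex set $K=-K$, that

$$t^{-1}\operatorname{area}(tK\cap\Omega)\le\operatorname{area}(K\cap\Omega). \tag{1.3}$$

Use polar coordinates $w+se$, where $s\in\mathbf R$ and $e$ is a unit vector with polar angle $\phi\in[0,\pi)$. The element of area is $|s|\,ds\,d\phi$. Fix a line which meets $tK$, and write

$$\{s:w+se\in tK\}=[s_0-l,\,s_0+l].$$

Half the difference of the ends of this chord belongs to $tK$. Thus $(s/t)e\in K$ for $|s|\le l$, and for these $s$

$$w+(s_0+s/t)e=\big[w+(s_0+s)e\big]+(1-t)(s/t)e\in tK+(1-t)K=K.$$

Consequently

$$\int_{\{s:\,w+se\in K\}}|s|\,ds\ \ge\ \frac1t\int_{-l}^{l}|s_0+s/t|\,ds\ \ge\ \frac1t\int_{-l}^{l}|s_0+s|\,ds .$$

The last step holds because $|s_0+r|+|s_0-r|$ is nondecreasing in $r\ge0$. Integration over the lines forming $\Omega$ gives (1.3).

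Now let the linear parts be dependent. If $p$ or $q$ vanishes identically, there is nothing to prove. Otherwise adjoin to $y$ two independent standard normal coordinates $y',y''$, apply the case already proved to $p+\eta y'$ and $q+\eta y''$, and let $\eta\to0$. Both probabilities converge, since $pq\neq0$ almost everywhere. ∎

The next lemma estimates the mass that will remain after the contraction.

**LEMMA 2.** Let $\lambda_i,\mu_i$ be finitely many nonnegative numbers with $\sum\lambda_i\ge1$ and $\sum\mu_i=1$. Let $u_i,y_i$ be standard normal variables and let $\zeta$ have the distribution $\chi^2_2$, all being independent. Put

$$R=\sum_i\mu_iy_i^2+\mu_1\zeta,\qquad t=\min\Big\{1,\ \Big(\sum_i\lambda_iu_i^2\big/R\Big)^{1/2}\Big\}. \tag{1.4}$$

Then $\mathbb E\,t\ge1/2$.

*Proof.* Decreasing the $\lambda_i$, we may assume $\sum\lambda_i=1$. For fixed $R$ the function $s\mapsto\min\{1,\sqrt{s/R}\}$ is concave. Therefore $t\ge\sum_i\lambda_i\min\{1,|u_i|/\sqrt R\}$, and

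$$\mathbb E\,t\ge\mathbb E\,\psi(R),\qquad\text{where }\ \psi(s)=\mathbb E\min\{1,|u_1|/\sqrt s\}.$$

Differentiation gives

$$\psi'(s)=-\tfrac12s^{-3/2}\,\mathbb E\big[\,|u_1|;\ |u_1|<\sqrt s\,\big]=-\frac{1-e^{-s/2}}{\sqrt{2\pi}\,s^{3/2}} .$$

Since $(1-e^{-s/2})/s$ decreases, $\psi$ is convex.

The variable $R_0=y_1^2+\zeta$ has the distribution $\chi_3^2$, with density $\sqrt{s/2\pi}\,e^{-s/2}$. Moreover $\mathbb E(R-R_0\mid R_0)=(1-\mu_1)(1-R_0)$. By convexity,

$$\mathbb E\,\psi(R)\ge\mathbb E\,\psi(R_0)+(1-\mu_1)\,\mathbb E\big[\psi'(R_0)(1-R_0)\big]. \tag{1.5}$$

Let $v$ be uniformly distributed on $[-1,1]$ and independent of the other variables. A coordinate of a random point of the unit sphere in $\mathbf R^3$ has this distribution, so $v\sqrt{R_0}$ is standard normal. Hence

$$\mathbb E\,\psi(R_0)=\Pr\{|v|\sqrt{R_0}<|u_1|\}=\tfrac12 .$$

The second term in (1.5) is nonnegative, because

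$$\mathbb E\big[\psi'(R_0)(1-R_0)\big]=\frac1{2\pi}\int_0^\infty\big(e^{-s/2}-e^{-s}\big)\Big(1-\frac1s\Big)ds=\frac{1-\ln2}{2\pi}>0 .$$

The lemma is proved. ∎

**THEOREM 1.** Let $Q$ be a quadratic form on $\mathbf R^n$ with $\operatorname{Sp}Q\ge0$. There is a measure $\nu$ of total mass at least $1/2$, concentrated on $\{x\ne0:Q(x)\ge0\}$, such that $\nu(\Omega)\le\alpha/\pi$ for every wedge $\Omega$ of angle $\alpha$.

*Proof.* If $Q$ is nonnegative, take the Gaussian measure. Otherwise, after multiplying $Q$ by a positive number, we can choose orthonormal coordinates $x=(u,y)$ in which

$$Q(x)=Q_+(u)-Q_-(y),\qquad Q_+(u)=\sum\lambda_iu_i^2,\qquad Q_-(y)=\sum\mu_iy_i^2 .$$

Here $\lambda_i\ge0$, $\mu_1\ge\mu_2\ge\dots>0$, and $\sum\lambda_i\ge\sum\mu_i=1$.

Let $(u,y)$ be a standard Gaussian vector, and define $R$ and $t$ by (1.4). Then $t>0$ almost surely. For a Borel set $M$ put

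$$\nu(M)=\mathbb E\big[\,t\cdot 1_M(u,ty)\big].$$

By Lemma 2 the total mass is at least $1/2$. Almost surely $u\ne0$ and $t^2Q_-(y)\le t^2R\le Q_+(u)$, so $\nu$ is concentrated on the required set.

The density of $\zeta$ is $\frac12e^{-\zeta/2}$. Thus the joint density of $(y,R)$ is proportional to

$$\exp\Big(-\frac R{2\mu_1}\Big)\exp\Big(-\frac12\Big[|y|^2-\frac{Q_-(y)}{\mu_1}\Big]\Big)\quad\text{for } Q_-(y)\le R,$$

and vanishes elsewhere. The form in square brackets is nonnegative, because $\mu_1$ is the largest of the $\mu_i$. It follows that, conditionally on $(u,R)$, the vector $y$ has an even log-concave density.

Under the same conditioning, $t$ is a constant, and the two linear forms defining a wedge $\Omega$ become affine functions of $y$. Lemma 1 gives

$$t\,\Pr\{(u,ty)\in\Omega\mid u,R\}\le\Pr\{(u,y)\in\Omega\mid u,R\}.$$

Taking expectations and using (1.1), we obtain $\nu(\Omega)\le\alpha/\pi$. ∎

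**THEOREM 2.** Let $\operatorname{Sp}Q\ge0$, and let the angles of the wedges $\Omega_1,\dots,\Omega_m$ have sum at most $\pi/2$. Then there is a vector $x\ne0$ with $Q(x)\ge0$ which lies in none of them.

*Proof.* Suppose the wedges cover the compact set $\{|x|=1,\ Q(x)\ge0\}$. Discard the empty wedges, and write each of the others as $\Omega(a,b)$ with $|a|=|b|=1$. For $0<\eta<1$ the wedge $\Omega(a+\eta b,\,b+\eta a)$ has a strictly smaller angle, and as $\eta\downarrow0$ these wedges increase to $\Omega(a,b)$.

By compactness, there is a covering by wedges of total angle less than $\pi/2$. By homogeneity it covers the set on which the measure of Theorem 1 is concentrated. That measure then has mass less than $1/2$, a contradiction. ∎

*Remark.* Theorem 2 is a relative of Bang's plank theorem and of the zone theorem of Jiang and Polyanskii [18]. If an eigenvalue of $Q$ of largest modulus is positive, the cone $Q\ge0$ contains a spherical cap of radius $\pi/4$, and the assertion can be deduced from [18]. In general the cone may lie in an arbitrarily thin zone, and the shape of the wedges is essential.

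## §2. The S-Procedure with Narrowed Sectors. Duality

We identify $X$ with $\mathbf R^n$ and forms with their matrices. As in [1], we write $\langle F,Z\rangle=\operatorname{Sp}FZ$. An asterisk denotes the conjugate transpose.

**THEOREM 3.** Let the positive numbers $\varepsilon_j$ satisfy (0.3), and put $G_j=\varepsilon_j^2\sigma_j^2-\xi_j^2$.

a) Statement (0.1) implies (0.2).

b) Suppose that $F(x)\ge0$ whenever $|\xi_j(x)|\le|\sigma_j(x)|$ for all $j$, and that all the $G_j$ are positive at some point $x_0$. Then $F-\sum\tau_jG_j$ is nonnegative for some $\tau_j\ge0$.

If (0.3) fails, both assertions are false for suitable forms on $\mathbf R^{m+1}$.

*Proof.* a) Suppose (0.2) fails. Then the convex set $\{F-\sum\tau_jG_j:\tau_j\ge0\}$ does not meet the open cone of positive definite forms. Separating these sets, we find a nonzero positive semidefinite matrix $Z$ with

$$\langle F,Z\rangle\le0,\qquad\langle G_j,Z\rangle\ge0,\quad j=1,\dots,m. \tag{2.1}$$

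Write $Z=TT^*$ with $T:\mathbf R^r\to X$ injective, and replace every form by its composition with $T$. Statement (0.1) is preserved, and (2.1) becomes

$$\operatorname{Sp}F\le0,\qquad\|\xi_j\|\le\varepsilon_j\|\sigma_j\|,$$

where linear forms are regarded as vectors of $\mathbf R^r$.

The $j$-th constraint is violated exactly on the wedge $\Omega(\sigma_j+\xi_j,\,\sigma_j-\xi_j)$. By (0.3) we have $\varepsilon_j\le1$. If the wedge is not empty, its angle $\alpha_j$ therefore satisfies

$$\cos\alpha_j=\frac{\|\sigma_j\|^2-\|\xi_j\|^2}{\|\sigma_j+\xi_j\|\,\|\sigma_j-\xi_j\|}\ge\frac{\|\sigma_j\|^2-\|\xi_j\|^2}{\|\sigma_j\|^2+\|\xi_j\|^2}\ge\frac{1-\varepsilon_j^2}{1+\varepsilon_j^2}.$$

Thus $\alpha_j\le2\arctan\varepsilon_j$, and $\sum\alpha_j\le\pi/2$. Theorem 2 with $Q=-F$ gives a nonzero vector which satisfies all the constraints and has $F\le0$. This contradicts (0.1).

b) Apply a) to $F+\eta|x|^2$ with $\eta>0$. The resulting multipliers satisfy $\sum\tau_jG_j(x_0)\le F(x_0)+\eta|x_0|^2$. They are therefore bounded as $\eta\to0$, and any limit point has the required property.

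The last assertion is proved in Example 1 of Paragraph 4. ∎

Condition (E) of [1] requires every positive semidefinite solution of the linearized constraints to be a sum of admissible matrices of rank one. For sector constraints it holds in the following weakened form.

**COROLLARY 1.** Assume (0.3). Every positive semidefinite $Z$ with $\langle G_j,Z\rangle\ge0$ for all $j$ is a finite sum of matrices $xx^*$ with $|\xi_j(x)|\le|\sigma_j(x)|$ for all $j$.

*Proof.* Such sums form a closed convex cone. If $Z$ lay outside it, there would be a form $F$, nonnegative under the constraints, with $\langle F,Z\rangle<0$. Adding a small multiple of $|x|^2$, we may assume (0.1). Then (0.2) gives $\langle F,Z\rangle\ge\sum\tau_j\langle G_j,Z\rangle\ge0$, a contradiction. ∎

For $k>0$ consider the values of a nonconvex extremal problem and of its dual:

$$v(k)=\inf\{F(x):|x|=1,\ |\xi_j(x)|\le k|\sigma_j(x)|,\ j=1,\dots,m\},$$

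$$\tilde v(k)=\sup_{\tau\ge0}\ \min_{|x|=1}\Big[F(x)-\sum_{j=1}^m\tau_j\big(k^2\sigma_j(x)^2-\xi_j(x)^2\big)\Big].$$

**COROLLARY 2.** We have $\tilde v(k)\le v(k)\le\tilde v\big(k\tan\frac{\pi}{4m}\big)$.

*Proof.* The first inequality is weak duality. For the second, apply Theorem 3 to the forms $F-\lambda|x|^2$, $k\sigma_j$, $\xi_j$ for each $\lambda<v(k)$. ∎

The theorem of [11] concerns matrix inequalities which depend affinely on a point of a cube. Here is a counterpart for linear-fractional dependence on parameters that each occur once.

**COROLLARY 3.** Let $F(x,\xi)$ be a quadratic form on $\mathbf R^n\times\mathbf R^m$, and let $C,D$ be real matrices of sizes $m\times n$ and $m\times m$. Suppose that for every real $\Delta=\operatorname{diag}(\delta_j)$ with $|\delta_j|\le1$, the matrix $I-\Delta D$ is invertible and

$$F\big(x,(I-\Delta D)^{-1}\Delta Cx\big)>0\quad\text{for }x\ne0.$$

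Then (0.2) holds on $\mathbf R^n\times\mathbf R^m$ with $\sigma=Cx+D\xi$ and all $\varepsilon_j=\tan\frac\pi{4m}$. This constant cannot be increased.

*Proof.* The inequalities $|\xi_j|\le|\sigma_j|$ mean that $\xi=\Delta\sigma$ for some such $\Delta$, so the hypothesis gives (0.1). Example 1 has the present form with $x=a_0$; see (4.4). ∎

For a small number of constraints the restriction to sectors can be removed.

**THEOREM 4.** Let $m\le4$, assume (0.3), and let $G_j^+,G_j^-$ be nonnegative quadratic forms of any rank. Suppose $F(x)>0$ for all $x\ne0$ with $G_j^-(x)\le G_j^+(x)$, $j=1,\dots,m$. Then $F-\sum\tau_j(\varepsilon_j^2G_j^+-G_j^-)$ is positive definite for some $\tau_j\ge0$.

*Proof.* Otherwise (2.1) has a nonzero positive semidefinite solution, where now $G_j=\varepsilon_j^2G_j^+-G_j^-$. We may take it to be an extreme point of the compact convex set

$$\{Z\ge0:\ \operatorname{Sp}Z=1,\ \langle G_j,Z\rangle\ge0,\ j=1,\dots,m\}.$$

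By the usual argument [19], its rank $r$ satisfies $r(r+1)/2\le m+1$. Indeed, otherwise some nonzero symmetric $Z'$, with range inside that of $Z$, would be annihilated by the trace and by all $G_j$. The matrices $Z\pm\eta Z'$ would then belong to the set for small $\eta$. Hence $r\le2$.

Pass to $\mathbf R^r$ as before. Then $\operatorname{Sp}F\le0$ and $\operatorname{Sp}G_j^-\le\varepsilon_j^2\operatorname{Sp}G_j^+$. The form $G_j^+-G_j^-$ has nonnegative trace, so it is either nonnegative or has eigenvalues $p>0>-q$. In the latter case $q\le\operatorname{Sp}G_j^-$, and

$$(1-\varepsilon_j^2)\,q\le(1-\varepsilon_j^2)\operatorname{Sp}G_j^-\le\varepsilon_j^2(p-q).$$

Thus $q\le\varepsilon_j^2p$, and the set $\{G_j^+<G_j^-\}$ is a wedge of angle $2\arctan\sqrt{q/p}\le2\arctan\varepsilon_j$. Theorem 2 again gives a contradiction. ∎

We do not know whether Theorem 4 holds for $m\ge5$.

## §3. The Popov Condition and Lur'e–Postnikov Functions

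Consider the system

$$\dot x=Ax+B\xi,\qquad\sigma=Cx,\qquad\xi_j=\varphi_j(\sigma_j),\quad j=1,\dots,m. \tag{3.1}$$

The matrices are real and $A$ is Hurwitz. The functions $\varphi_j$ are continuous and satisfy $|\varphi_j(s)|\le k_j|s|$, where $k_j>0$. Arbitrary finite sectors are brought to this form by including their mean slopes in $A$. This does not change the class of functions

$$V(x)=x^*Hx+2\sum_{j=1}^m\theta_j\int_0^{\sigma_j}\varphi_j(s)\,ds. \tag{3.2}$$

The symmetric matrix $H$ and the real numbers $\theta_j$, of any sign, do not depend on the $\varphi_j$. With $\Theta=\operatorname{diag}(\theta_j)$ we have $\dot V=-F(x,\xi)$, where

$$F(x,\xi)=-2\,(Hx+C^*\Theta\xi)^*(Ax+B\xi). \tag{3.3}$$

Thus a function (3.2) with $\dot V<0$, for all $x\neq0$ and all admissible nonlinearities, exists exactly when the following condition holds.

**L(k).** There are $H,\Theta$ such that $F(x,\xi)>0$ for all $(x,\xi)\ne0$ with $|\xi_j|\le k_j|(Cx)_j|$, $j=1,\dots,m$.

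Positivity of $V$ is then automatic. For diagonal $\Delta$ with $|\delta_j|\le k_j$, the matrix $H+C^*\Theta\Delta C$ satisfies a strict Lyapunov inequality for $A+B\Delta C$, and so is nonsingular. It is positive definite for $\Delta=0$, and hence for all such $\Delta$. Each value $V(x)$ is the value at $x$ of one of these forms. Consequently L(k) implies absolute stability.

Let $W(s)=C(sI-A)^{-1}B$. For $\xi\in\mathbf C^m$ put

$$\Pi(\omega,\xi)=\sum_{j=1}^m\tau_j\Big(|\xi_j|^2-k_j^2\,|(W(i\omega)\xi)_j|^2\Big)-2\operatorname{Re}\big[i\omega\,\xi^*\Theta W(i\omega)\xi\big].$$

At $\omega=\infty$ we take the limit, which is $\sum\tau_j|\xi_j|^2-2\operatorname{Re}\xi^*\Theta CB\xi$. The Popov condition is the following.

**P(k).** There are $\tau_j\ge0$ and $\Theta$ such that $\Pi(\omega,\xi)>0$ for all $\xi\ne0$ and all $\omega\in\mathbf R\cup\{\infty\}$.

By the strict Kalman–Yakubovich–Popov lemma [20], P(k) is equivalent to the positive definiteness of

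$$F(x,\xi)-\sum_{j=1}^m\tau_j\big(k_j^2(Cx)_j^2-\xi_j^2\big) \tag{3.4}$$

for some $H$, $\Theta$ and $\tau_j\ge0$. In particular, P(k) implies L(k). We write $\varepsilon k=(\varepsilon_1k_1,\dots,\varepsilon_mk_m)$.

**THEOREM 5.** Let $\varepsilon_1,\dots,\varepsilon_m>0$. If (0.3) holds, then L(k) implies P(εk) for every system (3.1), with the same $\Theta$. If (0.3) fails, there is a system of order $m+1$ which satisfies L(1,…,1) and does not satisfy P(ε).

*Proof.* Apply Theorem 3 on the space of pairs $(x,\xi)$ to the form (3.3) and the linear forms $k_j(Cx)_j$ and $\xi_j$. We find $\tau_j\ge0$ for which (3.4), with $\varepsilon k$ in place of $k$, is positive definite. This gives P(εk). The second assertion is proved in Example 2. ∎

Denote by $r_L$ and $r_P$ the suprema of the numbers $r$ for which L(r,…,r) and P(r,…,r), respectively, hold. Both conditions are preserved when $r$ decreases. Taking equal $\varepsilon_j$ in Theorem 5, we obtain the following.

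**COROLLARY 4.** For every system (3.1) with $m$ nonlinearities,

$$r_P\le r_L\le r_P\cot\frac{\pi}{4m}.$$

For each $m$ the constant is the best possible, even among systems of order $m+1$.

## §4. Counter Examples

Throughout this Paragraph we assume $\sum\arctan\varepsilon_j>\pi/4$. Fix numbers $0<c<1$ and $0<d_j<\varepsilon_j$ such that

$$\sum_{j=1}^m\arctan(c\,d_j)=\frac\pi4. \tag{4.1}$$

The first example rests on the fact that a product of positive gains is positive, whereas the phases of complex gains accumulate. This effect is familiar from the spectra of P-matrices [21] and from the secant condition [22].

*Example 1.* On the space $\mathbf R^{m+1}$ with coordinates $a_0,\dots,a_m$, put

$$F=a_0a_m,\qquad\sigma_j=\frac{a_{j-1}+a_j}2,\qquad\xi_j=\frac{a_{j-1}-a_j}{2c}.$$

Then $a_{j-1}=\sigma_j+c\xi_j$ and $a_j=\sigma_j-c\xi_j$. If $|\xi_j|\le|\sigma_j|$, these two numbers are both positive, both negative, or both zero. Hence (0.1) holds. The vector $(1,\dots,1)$ serves as the point $x_0$ of Theorem 3 b).

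Define a complex vector $a^0$ by

$$a^0_0=1,\qquad a^0_j=\frac{1-icd_j}{1+icd_j}\,a^0_{j-1}.$$

By (4.1), $a_m^0=-i$. The values $\sigma_j^0,\xi_j^0$ of our linear forms at $a^0$ satisfy

$$\sigma_j^0\ne0,\qquad\xi_j^0=id_j\sigma_j^0,\qquad2c\sum_{j=1}^m\xi_j^0=a_0^0-a_m^0=1+i. \tag{4.2}$$

The sum of the values of the form in (0.2) at $\operatorname{Re}a^0$ and at $\operatorname{Im}a^0$ is

$$\operatorname{Re}\big(a_0^0\,\overline{a_m^0}\big)-\sum_j\tau_j(\varepsilon_j^2-d_j^2)|\sigma_j^0|^2 .$$

The first term vanishes, so the sum is negative unless $\tau=0$. For $\tau=0$ the form is $F$, which is indefinite. Thus no choice of multipliers makes it even nonnegative. This completes the proof of Theorem 3.

*Example 2.* We now realize the same chain in a system (3.1). Fast filters will replace the algebraic links between the nonlinearities. Weak links in the reverse direction will allow these filters to be handled by a function (3.2).

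Let $\mathbf 1=(1,\dots,1)^*$, $y\in\mathbf R$ and $z\in\mathbf R^m$. Consider the system

$$\dot y=-y+2c\,\mathbf 1^*\xi,\qquad h\dot z=\xi-z,\qquad\sigma=y\mathbf 1-Dz, \tag{4.3}$$

where

$$D_{jj}=c,\qquad D_{jl}=2c\ \ (l<j),\qquad D_{jl}=2c\gamma^{\,l-j}\ \ (l>j).$$

We shall choose first $\gamma>0$ and then $h>0$ small. The matrix $A=\operatorname{diag}(-1,-h^{-1}I)$ is Hurwitz, and

$$W(s)=\frac{2c\,\mathbf 1\mathbf 1^*}{s+1}-\frac{D}{1+hs},\qquad CB=2c\,\mathbf 1\mathbf 1^*-\frac Dh .$$

For $\gamma=0$ and $z=\xi$, the substitution $a_j=y-2c(\xi_1+\dots+\xi_j)$, $j=0,\dots,m$, gives the forms of Example 1:

$$\sigma_j=y-c\xi_j-2c\sum_{l<j}\xi_l,\qquad a_0a_m=y\,(y-2c\,\mathbf 1^*\xi)=-y\dot y. \tag{4.4}$$

*Choice of $\gamma$.* Put $\Gamma=\operatorname{diag}(\gamma,\gamma^2,\dots,\gamma^m)$ and $\hat\sigma=W(i)\xi^0$. Define

$$p_j=|\xi_j^0|^2-\varepsilon_j^2|\hat\sigma_j|^2,\qquad q_j=-2\operatorname{Re}\big(i\,\overline{\xi_j^0}\,\hat\sigma_j\big).$$

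These numbers are continuous in $(\gamma,h)$ for $\gamma\ge0$, $h\ge0$. For all sufficiently small $\gamma>0$ the following properties hold.

1. The matrix $\Gamma D$ is symmetric and positive definite.
2. We have $y(y-2c\,\mathbf 1^*\xi)>0$ for all $(y,\xi)\ne0$ with $|\xi_j|\le|y-(D\xi)_j|$, $j=1,\dots,m$.
3. At $h=0$ all $p_j$ and $q_j$ are negative.

Indeed, the matrix $\Gamma^{1/2}D\Gamma^{-1/2}$ has diagonal entries $c$ and off-diagonal entries $2c\gamma^{|j-l|/2}$. This gives property 1.

Property 2 holds at $\gamma=0$ by (4.4) and Example 1. It persists for small $\gamma$, since a limit of unit vectors violating it as $\gamma\to0$ would violate it at $\gamma=0$.

Finally, for $\gamma=h=0$, relations (4.2) and (4.4) give $\hat\sigma=\mathbf 1-D\xi^0=\sigma^0$. Therefore

$$p_j=(d_j^2-\varepsilon_j^2)|\sigma_j^0|^2<0,\qquad q_j=-2d_j|\sigma_j^0|^2<0,$$

and property 3 follows by continuity. Fix such a $\gamma$.

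*Existence of a Lyapunov function.* Take

$$V=y^2+\sqrt h\,\Big(z^*\Gamma Dz+2\sum_{j=1}^m\gamma^j\int_0^{\sigma_j}\varphi_j(s)\,ds\Big).$$

Since $\Gamma D$ is symmetric, the form (3.3) is

$$F=-2y\dot y-2\sqrt h\,(\xi^*\Gamma\mathbf 1)\,\dot y+\frac2{\sqrt h}\,(\xi-z)^*\Gamma D(\xi-z),$$

where $\dot y$ stands for $-y+2c\,\mathbf 1^*\xi$. The cone $|\xi_j|\le|y-(Dz)_j|$, $j=1,\dots,m$, is closed and does not depend on $h$.

Suppose that for a sequence $h\to0$ this cone contains unit vectors $(y,z,\xi)$ with $F\le0$. Pass to a convergent subsequence. The first two terms of $F$ are bounded, so by property 1 the limit satisfies $z=\xi$. The second term tends to zero and the third is nonnegative, so the limit also satisfies $-y\dot y\le0$. This contradicts property 2. Hence L(1,…,1) holds for all small $h$.

*Failure of the Popov condition.* Put $\kappa=h/[2c(1-2h)]$. By property 3 we can take $h<1/2$ so small that, in addition,

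$$q_j<0,\qquad p_j+\kappa|q_j|<0,\qquad j=1,\dots,m.$$

Suppose P(ε) holds with some $\tau_j\ge0$ and some real $\theta_j$. At $\omega=\infty$ the $j$-th basis vector gives

$$\tau_j+2c\,\theta_j(h^{-1}-2)>0,\qquad\text{that is,}\qquad\theta_j>-\kappa\tau_j .$$

At $\omega=1$ we then obtain

$$\Pi(1,\xi^0)=\sum_{j=1}^m(\tau_jp_j+\theta_jq_j)<\sum_{j=1}^m\tau_j\big(p_j+\kappa|q_j|\big)\le0,$$

contrary to P(ε). This completes the proof of Theorem 5.

## LITERATURE CITED

1. A. L. Fradkov, "Duality theorems for certain nonconvex extremal problems," Sibirsk. Mat. Zh., 14, No. 2, 357–383 (1973).
2. V. A. Yakubovich, "The S-procedure in nonlinear control theory," Vestn. Leningr. Univ., No. 1, 62–77 (1971).
3. M. A. Aizerman and F. R. Gantmacher, Absolute Stability of Regulator Systems [in Russian], Izd. AN SSSR, Moscow (1963).
4. F. R. Gantmacher and V. A. Yakubovich, "Absolute stability of nonlinear control systems," Proc. Second All-Union Congress on Theoretical and Applied Mechanics [in Russian], Nauka, Moscow (1966).
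5. A. Kharitenko, "Existence of stable Lur'e systems for which the O'Shea–Zames–Falb stability test fails," arXiv:2607.23599 (2026).
6. I. Pólik and T. Terlaky, "A survey of the S-lemma," SIAM Rev., 49, 371–418 (2007).
7. G. Blekherman, R. Sinn, and M. Velasco, "Do sums of squares dream of free resolutions?" arXiv:1607.03551 (2016).
8. C. J. Argue, F. Kılınç-Karzan, and A. L. Wang, "Necessary and sufficient conditions for rank-one generated cones," arXiv:2007.07433 (2020).
9. L. B. Rapoport, "On the problem of absolute stability of control systems with several nonlinear stationary elements," Avtomat. i Telemekh., No. 5 (1987).
10. V. A. Kamenetskii, "The convolution method for matrix inequalities and absolute stability criteria for stationary control systems," Avtomat. i Telemekh., No. 5 (1989).
11. A. Ben-Tal and A. Nemirovski, "On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty," SIAM J. Optim., 12, 811–833 (2002).
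12. M. X. Goemans and D. P. Williamson, "Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming," J. ACM, 42, 1115–1145 (1995).
13. Z.-Q. Luo, N. D. Sidiropoulos, P. Tseng, and S. Zhang, "Approximation bounds for quadratic optimization with homogeneous quadratic constraints," SIAM J. Optim., 18, 1–28 (2007).
14. S. He, Z.-Q. Luo, J. Nie, and S. Zhang, "Semidefinite relaxation bounds for indefinite homogeneous quadratic optimization," SIAM J. Optim., 19, 503–523 (2008).
15. A. Megretski, "On the gap between structured singular values and their upper bounds," Proc. 32nd IEEE Conf. on Decision and Control (1993).
16. T. W. Anderson, "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities," Proc. Amer. Math. Soc., 6, 170–176 (1955).
17. A. Prékopa, "On logarithmic concave measures and functions," Acta Sci. Math. (Szeged), 34, 335–343 (1973).
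18. Z. Jiang and A. Polyanskii, "Proof of László Fejes Tóth's zone conjecture," Geom. Funct. Anal., 27, 1367–1377 (2017).
19. G. Pataki, "On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues," Math. Oper. Res., 23, 339–358 (1998).
20. A. Rantzer, "On the Kalman–Yakubovich–Popov lemma," Systems Control Lett., 28, 7–10 (1996).
21. R. B. Kellogg, "On complex eigenvalues of M and P matrices," Numer. Math., 19, 170–175 (1972).
22. M. Arcak and E. D. Sontag, "Diagonal stability of a class of cyclic systems and its connection with the secant criterion," Automatica, 42, 1531–1537 (2006).
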